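# Report: Optimal Randomized Ski Rental with One or Many Noisy Predictors

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Introduction

A skier pays rent at rate 1 until she buys skis at price 1 or the season ends. The length $y>0$ of the season is hidden from her. Call the season *short* if $y<1$ and *long* otherwise. Before it starts, one or more fallible experts tell her which kind of season to expect.

Huang [1] studied one expert who is right with probability $p$. That report finds the best deterministic strategy, estimates the randomized optimum only up to a constant factor in the excess over 1 as $p\to1$, and leaves several experts open. Here we determine the randomized optimum exactly, for every $p$ and for any panel of experts with a known joint law. We also treat experts whose accuracy or dependence is only partly known.

### 1.1 Online Algorithms

An algorithm uses the predictions and its own coins to choose a buying time $T\in[0,\infty]$. Its competitive ratio is

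$$CR=\sup\frac{\mathbb E\big[\min(T,y)+\mathbf 1\{T\le y\}\big]}{\min(y,1)},$$

where the supremum is over the adversary's choices. We call $CR-1$ the *excess*. Without predictions, the optimal excess is $\delta_0=1/(e-1)$ [2].

### 1.2 Predictors

The experts jointly report a *signal* from a finite set. A model lists the laws that the signal may have in a short season and those it may have in a long one. The algorithm knows the model. The adversary chooses $y$ and a law admissible for that kind of season, without seeing the signal or the algorithm's coins.

A binary expert votes "short" or "long". It has *accuracy $p$* if its vote is right with probability $p$ whatever $y$ is. Independence of experts always means independence given $y$. We write $\epsilon=1-p$.

### 1.3 Summary of Results

1. **Known joint law (Section 3.3).** Suppose the signal has one known law in short seasons and another in long seasons. The optimal excess solves $\delta=\int_0^1\beta(\delta(e^t-1))\,dt$, where $1-\beta$ is the optimal ROC curve of the signal. For one expert it is $\sqrt{\epsilon/2}+O(\epsilon)$.
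2. **Accuracy at least $p$, arbitrary dependence (Section 3.4).** We find the exact optimum for any number of experts and every $p\in[1/2,1)$. For $p>1/2$ it is strictly *worse* than for one expert of accuracy exactly $p$.
3. **Independent experts (Section 3.5).** For $k$ experts and fixed $p\in(1/2,1)$, we find the optimal excess as $k\to\infty$, including its leading constant. Asymptotically, $k$ votes used optimally are worth as much as the majority bit of $2k$ votes.
4. **Limited independence (Section 3.6).** For fixed $p\in(1/2,1)$ and $\ell\ge2$, the optimal excess with $k$ experts known only to be $\ell$-wise independent is asymptotic to an explicit constant times $k^{-\lfloor\ell/2\rfloor/2}$.

The optimal ratios for one expert, rounded, are as follows.

| $p$ | 0.5 | 0.52 | 0.6 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Deterministic, accuracy $p$ [1] | 1.809 | 1.794 | 1.729 | 1.354 | 1.105 |
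| Randomized, accuracy $p$ | 1.582 | 1.571 | 1.521 | 1.249 | 1.074 |
| Randomized, accuracy at least $p$ | 1.582 | 1.576 | 1.524 | 1.249 | 1.074 |

## 2 Previous Approaches

### 2.1 A Fixed Season and a Random Prediction

In our model with one expert, Huang [1] obtains the deterministic ratio

$$\tfrac12\Big(3-p+\sqrt{(2-3p)p+1}\Big)=1+\sqrt\epsilon+O(\epsilon).$$

The randomized analysis there gives an upper bound of $1+2\sqrt\epsilon$. For small $\epsilon$ it also gives a lower bound of $1+\epsilon+\sqrt\epsilon/8$, argued for strategies that wait until time 1 after a "short" vote.

Gupta et al. [3] study predictions that are correct with at least a given probability, for caching and covering problems. Cardas, Perotin and Simon [4] solve ski rental with a different random signal, one that arrives at a uniformly random moment of the season.

**Status:** To our knowledge, the exact randomized ratio in the model of [1] was open even for one expert, as was its leading constant.

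### 2.2 A Random Season Given the Prediction

Kodialam [5], Sun et al. [6], Yoshinaga and Kawase [7], and Shen, Vitercik and Wikum [8] treat the season as random once the prediction is given. Anand, Ge and Panigrahi [9] bound the excess by the square root of a classifier's error, up to a constant, when features and seasons are drawn jointly.

**Status:** These models let the exact season length be correlated with the prediction. They define different optimization problems from ours.

### 2.3 Predictions Without a Guarantee

Purohit, Svitkina and Kumar [10] trade performance under correct advice against performance under arbitrary advice, and Wei and Zhang [11] prove matching lower bounds. Gollapudi and Panigrahi [12] consider several experts. Truncations of the exponential strategy of [2] are standard in this literature. The capped envelope in Lemma 3.2.2 appears in discrete form in, for example, Kim and Fan [13].

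**Status:** We borrow this envelope. We apply it to the buying time averaged over all signals, and then use hypothesis testing to decide which signals buy first.

## 3 Concrete Findings

### 3.1 Notation

Throughout, $1/2\le p<1$, and $\delta$ is a candidate value of the excess. We set

$$\begin{aligned}
r&=p/\epsilon,\\
G(t)&=\delta(e^t-1),\\
HF(t)&=F(t)-\int_0^tF(s)\,ds,\\
m(x)&=\int_0^1\ln(1+xs)\,ds=\Big(1+\frac1x\Big)\ln(1+x)-1 .
\end{aligned}$$

The operator $H$ is linear, and $HG(t)=\delta t$. The function $m$ is strictly increasing and unbounded, with $m(e-1)=\delta_0$. Since $\ln(1+xs)\ge xs/(1+x)$, we also have $m(x)\ge x/(2+2x)$.

### 3.2 Lemmas

**Lemma 3.2.1.** *Replacing $T$ by $\min(T,1)$ never increases $CR$. If $T\le1$, the excess is at most $\delta$ exactly when both of the following hold.*

- *(S) Under each admissible short law, the distribution function $F$ of $T$ satisfies $HF(t)\le\delta t$ on $[0,1)$.*
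- *(L) Under each admissible long law, $\mathbb E T\le\delta$.*

*Proof.* The replacement changes no cost in a short season. In a long season the new expected cost is $1+\mathbb E\min(T,1)$. By Fatou's lemma, the old expected cost has lower limit at least $1+\mathbb ET$ as $y\to\infty$. This proves the first claim.

When $T\le1$, the expected cost is $y+HF(y)$ for $y<1$ and $1+\mathbb ET$ for $y\ge1$. The case $t=0$ of (S) follows by right-continuity. ∎

From now on, all algorithms have $T\le1$.

**Lemma 3.2.2.** *Let $F$ be a distribution function on $[0,1]$ with $HF(t)\le\delta t$ on $[0,1)$. Then*

$$e^{-t}\Big(\int_0^tF+\delta(1+t)\Big)$$

*is nonincreasing on $[0,1]$, and is constant on any interval where $HF(t)=\delta t$. Moreover, $F\le G$ on $[0,1)$.*

*In the other direction, $H[\min(G,\theta)](t)\le\delta t$ for all $\theta,t\ge0$.*

*Proof.* The displayed function is absolutely continuous, with derivative $e^{-t}(HF(t)-\delta t)$ almost everywhere. It equals $\delta$ at 0. Hence $F(t)\le\int_0^tF+\delta t\le G(t)$.

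For the last claim, $H[\min(G,\theta)](t)$ equals $\delta t$ until $G$ reaches $\theta$, and decreases afterwards. ∎

**Lemma 3.2.3.** *Let $\delta>0$ and $0<w\le1$. If a distribution function $F$ on $[0,1]$ has mean $\mu\le\delta$ and satisfies $wF\le G$ on $[0,1)$, then $\mu\ge m(w/\delta)$.*

*Proof.* If $w>(e-1)\delta$, then $F(t)\le(e^t-1)/(e-1)$. This gives $\mu\ge1/(e-1)>\delta$, a contradiction.

So $w\le(e-1)\delta$. For $V$ uniform on $[0,1]$, the variable $\ln(1+wV/\delta)$ then lies in $[0,1]$. Its distribution function $\min(1,G/w)$ is at least $F$, and its mean is $m(w/\delta)$. ∎

### 3.3 Randomized Algorithm for a Known Joint Law

Let the signal have law $P$ in short seasons and $Q$ in long seasons. The experts may differ from one another, be correlated, and report more than one bit.

Consider randomized tests that answer "long" with $P$-probability at most $a$. Let $\beta(a)$ be the least $Q$-probability with which such a test answers "short". The function $\beta$ is piecewise linear, continuous and nonincreasing, and it vanishes for $a\ge1$.

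List the signals in order of decreasing $Q(s)/P(s)$, starting with those that have $P(s)=0$. In this order, assign them consecutive subintervals of $[0,1]$ of lengths $P(s)$. The *rank* $U$ is a uniform point of the interval assigned to the observed signal. Under $P$ it is uniform on $[0,1]$. The Neyman–Pearson lemma [14] says that likelihood-ratio tests minimize one error probability given the other, so

$$Q(U>a)=\beta(a)\qquad(a\ge0).$$

**Theorem 3.3.1.** *For known laws $P$ and $Q$, the optimal excess is the unique $\delta\ge0$ with*

$$\delta=\int_0^1\beta\big(\delta(e^t-1)\big)\,dt. \tag{1}$$

*If $\delta>0$, it is attained by $T=\min\{1,\ln(1+U/\delta)\}$.*

*Proof.* The right side of (1) is continuous, nonnegative and nonincreasing in $\delta$, so there is exactly one root.

*Lower bound.* Take any algorithm with excess at most $\delta$. For $t<1$, read the event $\{T\le t\}$ as a test that answers "long". By Lemmas 3.2.1 and 3.2.2, its $P$-probability is at most $G(t)$. Hence $Q(T>t)\ge\beta(G(t))$, and

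$$\delta\ge\mathbb E_QT\ge\int_0^1\beta(G(t))\,dt .$$

So $\delta$ is at least the root.

*Upper bound.* Let $\delta$ be the root. If $\delta=0$, then $\beta(0)=0$. The signal then reveals the kind of season, and ratio 1 is attainable.

Otherwise, for $t<1$ we have $T\le t$ exactly when $U\le G(t)$. Under $P$ this has probability $\min(G(t),1)$, so (S) holds by Lemma 3.2.2. Under $Q$ we get $\mathbb E_QT=\int_0^1\beta(G(t))\,dt=\delta$, so (L) holds. ∎

**Corollary 3.3.2.** *For one expert of accuracy exactly $p$, the optimal excess $\delta_=(p)$ is the unique positive root of*

$$(r+e-2)\,\delta=1+(r-1)\,m(\epsilon/\delta). \tag{2}$$

*The optimal algorithm above draws $U$ uniformly from $[0,\epsilon]$ after a "long" vote and from $[\epsilon,1]$ after a "short" vote.*

*Proof.* On $[0,1]$, the graph of $\beta$ joins $(0,1)$, $(\epsilon,\epsilon)$ and $(1,0)$. Thus

$$r\beta(a)=1-a+(r^2-1)(\epsilon-a)^+.$$

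Let $\delta$ solve (1). The expert can be ignored, so $\delta\le\delta_0$ and $G(1)\le1$. Also $G(1)\ge\epsilon$. Otherwise (1) would give $\delta\ge\beta(\epsilon)=\epsilon>(e-1)\delta$.

It follows that

$$\int_0^1(1-G)=1-(e-2)\delta,\qquad \int_0^1(\epsilon-G)^+=\epsilon\,m(\epsilon/\delta).$$

Since $\epsilon(r^2-1)=r-1$, equation (1) becomes (2). The left side of (2) increases with $\delta$ and the right side does not, so the root is unique. ∎

By (2), $1/(r+e-2)\le\delta_=(p)\le\delta_0$, so $\delta_=(p)\to\delta_0$ as $p\downarrow1/2$. We can rewrite (2) as $(e-1)\delta=1-(r-1)(\delta-m(\epsilon/\delta))$. The last factor tends to $\delta_0-m((e-1)/2)>0$, and therefore

$$\delta_=(p)=\delta_0-\Theta(p-\tfrac12).$$

### 3.4 Randomized Algorithm for Accuracy at Least $p$

Often only a lower bound on accuracy is known. Extra accuracy is then a tool for the adversary. If the season ends just before time 1, a late purchase following a correct vote costs more than an early purchase following a wrong one. A different algorithm is therefore needed. Define

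$$K(u)=p+\epsilon e^u-rpu,\qquad v(\delta)=\min\Big\{2\ln r,\ 1-\frac{1+m(\epsilon/\delta)}{1+\delta}\Big\}.$$

**Theorem 3.4.1.** *Suppose each of $k\ge1$ experts is right with probability at least $p\in[1/2,1)$, and the adversary chooses their joint law. The optimal excess $\delta_\ge(p)$ is the unique positive root of*

$$\frac{e\delta}{1+\delta}=K(v(\delta)). \tag{3}$$

*If $p>1/2$, then $\delta_\ge(p)>\delta_=(p)$.*

*Proof.* The adversary may make all votes equal, and the algorithm may ignore all votes but one. So we can take $k=1$.

**Step 1: the root.** The function $K$ is strictly decreasing up to $2\ln r$ and increasing afterwards, and $K(0)=1$. The function $v$ is nondecreasing. Hence

$$\frac{e\delta}{1+\delta}-K(v(\delta))$$

is continuous and strictly increasing. It tends to $-\infty$ as $\delta\downarrow0$. It is nonnegative at $\delta_0$, because $m(\epsilon/\delta_0)<\delta_0$ gives $v(\delta_0)\ge0$.

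So (3) has a unique root, which is at most $\delta_0$. At the root $K(v(\delta))\le1$, and hence $v(\delta)\ge0$.

**Step 2: the constraints.** Let $F_1$ and $F_0$ be the distribution functions of $T$ after a "long" and a "short" vote. Write

$$A(t)=\int_0^tF_1,\qquad B(t)=\int_0^tF_0,\qquad \mu=1-A(1).$$

Every admissible law is a mixture of those with accuracies $p$ and 1. By Lemma 3.2.1, the excess is at most $\delta$ exactly when, for all $t<1$,

$$\begin{aligned}
&\text{(a) } HF_0(t)\le\delta t, &\qquad&\text{(b) } \epsilon HF_1(t)+pHF_0(t)\le\delta t,\\
&\text{(c) } \mu\le\delta, &&\text{(d) } p\mu+\epsilon(1-B(1))\le\delta .
\end{aligned}$$

**Step 3: the lower bound.** Assume (a)–(d) for some $\delta>0$. Put

$$\sigma=\frac{1+\mu}{1+\delta}\in(0,1],\qquad u=1-\sigma .$$

By (b) and Lemma 3.2.2, $\epsilon F_1+pF_0\le G$ on $[0,1)$. Lemma 3.2.3 then gives $\mu\ge m(\epsilon/\delta)$. So $u$ is at most the second term in the definition of $v$, which implies $K(u)\ge K(v(\delta))$.

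The next three inequalities follow, respectively, from $F_1\le1$, from $\epsilon F_1+pF_0\le G$, and from Lemma 3.2.2 applied to (a):

$$\begin{aligned}
A(\sigma)&\ge\sigma-\mu=1-\delta\sigma,\\
\epsilon A(\sigma)+pB(\sigma)&\le\delta(e^\sigma-1-\sigma),\\
B(1)+2\delta&\le e^u\big(B(\sigma)+\delta(1+\sigma)\big).
\end{aligned} \tag{4}$$

The first two give $p\big(B(\sigma)+\delta(1+\sigma)\big)\le\delta e^\sigma-\epsilon(1+\delta)$. The third then gives

$$p\big(B(1)+2\delta\big)\le e\delta-\epsilon(1+\delta)e^u .$$

Using $\mu=\delta-(1+\delta)u$ and $r\epsilon=p$, we obtain

$$r\big[p\mu+\epsilon(1-B(1))-\delta\big]\ \ge\ (1+\delta)K(u)-e\delta . \tag{5}$$

Equality holds in (5) whenever it holds throughout (4).

By (d), the left side of (5) is nonpositive. Thus $e\delta/(1+\delta)\ge K(v(\delta))$, so $\delta$ is at least the root of (3).

**Step 4: the strategy after a "long" vote.** Now let $\delta$ be the root. Set $u=v(\delta)$, $\sigma=1-u$ and $\mu=\delta-(1+\delta)u$. By Step 1 and the definition of $v$, we have $m(\epsilon/\delta)\le\mu\le\delta$. For $\theta\in[0,1]$, consider the distribution function

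$$F_1=\min\{1,\ G+r(G-\theta)^+\}\quad\text{on }[0,\infty).$$

Its mean is continuous in $\theta$. It equals $m(\epsilon/\delta)$ at $\theta=0$ and $m(1/\delta)\ge\delta_0\ge\delta$ at $\theta=1$. Choose $\theta$ so that the mean is $\mu$.

Let $b$ be the first time at which $F_1=1$. For $t\le b$, Lemma 3.2.2 gives

$$HF_1(t)=\delta t+r\big(\delta t-H[\min(G,\theta)](t)\big)\ge\delta t .$$

For $t\ge b$ we have $HF_1(t)=1+\mu-t$, which is at least $\delta t$ exactly when $t\le\sigma$. Taking $t=b$ shows $b\le\sigma\le1$, so $F_1$ is supported on $[0,1]$. In summary,

$$HF_1(t)\ge\delta t\ \text{ for }t\le\sigma,\qquad HF_1(\sigma)=\delta\sigma,\qquad HF_1(t)<\delta t\ \text{ for }t>\sigma. \tag{6}$$

**Step 5: the strategy after a "short" vote.** Put $q=(G(\sigma)-\epsilon)/p$ and

$$F_0(t)=\begin{cases}(G(t)-\epsilon F_1(t))/p,&0\le t<\sigma,\\ (q+\delta)e^{t-\sigma}-\delta,&\sigma\le t<1,\\ 1,&t=1.\end{cases}$$

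The first piece equals $\min(G,\theta)$ before $b$ and $(G-\epsilon)/p$ after $b$. So $F_0$ starts at 0 and is continuous and nondecreasing on $[0,1)$. Since $G\le1$ on $[0,1]$, we have $(G-\epsilon)/p\le G$ there. In particular $q\le G(\sigma)$, and so $F_0\le G\le1$ on $[0,1)$. Thus $F_0$ is a distribution function.

We check the four constraints.

- Before $\sigma$, (b) holds with equality, and then (6) gives (a).
- If $\sigma<1$, continuity and (6) give $HF_0(\sigma)=\delta\sigma$. After $\sigma$ we have $(HF_0)'=F_0'-F_0=\delta$. So (a) holds with equality on $[\sigma,1)$, and then (6) gives (b).
- Condition (c) holds by the choice of $\mu$.
- All three lines of (4) are equalities. Hence (5) and (3) give (d).

**Step 6: strictness.** Let $p>1/2$. If $u=0$, then (3) forces $\delta=\delta_0$, although $v(\delta_0)>0$. So $u>0$ and $\sigma<1$.

By (6), condition (b) is strict on $(\sigma,1)$. There the mixture $F=\epsilon F_1+pF_0$ satisfies $F(t)<\delta t+\int_0^tG=G(t)$. The function $\beta$ of Corollary 3.3.2 is strictly decreasing on $[0,1]$. Running our algorithm against accuracy exactly $p$ therefore gives

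$$\delta\ge\mathbb E_QT\ge\int_0^1\beta(F(t))\,dt>\int_0^1\beta(G(t))\,dt .$$

By (1), $\delta>\delta_=(p)$. ∎

**Corollary 3.4.2.** *For all $p>1/2$ sufficiently close to $1/2$,*

$$1+\delta_\ge(p)=\frac{e}{e-r(1-2p\ln r)}=\frac e{e-1}-\Theta\big((p-\tfrac12)^2\big).$$

*Proof.* As $p\downarrow1/2$, the bounds $\delta_=(p)\le\delta_\ge(p)\le\delta_0$ show that $\delta_\ge(p)\to\delta_0$. The second term in $v$ thus has a positive limit, while $2\ln r\to0$. Eventually $v=2\ln r$ and $K(v)=r(1-2p\ln r)$, and solving (3) gives the closed form.

With $x=\ln r$ we have $p=\frac12+\frac x4+O(x^3)$. Hence $K(v)=1-x^2+O(x^3)$, which gives the estimate. ∎

A small advantage over a coin therefore yields a linear gain when it is known exactly, but only a quadratic gain when it is a lower bound.

### 3.5 Independent Experts

Let $M_k$ be the error probability of the majority of $k$ independent experts of accuracy exactly $p$, with ties broken by a fair coin.

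**Theorem 3.5.1.** *Let $1/2<p<1$. Consider $k$ independent experts, either all of accuracy exactly $p$, or each with an adversarially chosen accuracy of at least $p$. In both models, the optimal excess $\delta_k$ satisfies*

$$\sqrt J-\tfrac12M_k\ \le\ \delta_k\ \le\ \sqrt J+M_k,\qquad J=\tfrac12\big(M_{2k}+M_k^2\big). \tag{7}$$

*In particular, $\delta_1=\sqrt{\epsilon/2}+O(\epsilon)$ as $\epsilon\to0$. For fixed $p$ and $k\to\infty$,*

$$\delta_k\sim\frac{(4p\epsilon)^{k/2}}{2\,(\pi k)^{1/4}\sqrt{2p-1}} .$$

*Proof.* Define $\beta$ and $U$ for accuracy exactly $p$. The likelihood ratio is an increasing function of the number of "long" votes, so we use that number as the signal. Majority is a likelihood-ratio test with both errors equal to $a:=M_k$. Hence $\beta(a)=a$.

*The area under $\beta$.* Let $X\sim\mathrm{Bin}(k,\epsilon)$ and $Y\sim\mathrm{Bin}(k,p)$ be independent. The integral of $\beta$ is the probability that a rank drawn under $Q$ exceeds an independent rank drawn under $P$. This is the usual interpretation of ROC area [15]. Since $X+k-Y\sim\mathrm{Bin}(2k,\epsilon)$,

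$$\int_0^1\beta=\Pr(Y<X)+\tfrac12\Pr(Y=X)=M_{2k}.$$

Flipping all votes exchanges $P$ and $Q$, so the region below $\beta$ is symmetric about the diagonal. This region contains $[0,a)^2$ and has no point with both coordinates above $a$. Its area is therefore $2\int_0^a\beta-a^2$, which gives $\int_0^a\beta=J$.

*Lower bound.* It suffices to treat accuracy exactly $p$. Let $\delta$ solve (1). As in Corollary 3.3.2, $\beta(a)=a$ implies $a\le(e-1)\delta$. Substituting $x=G(t)$ in (1),

$$\delta=\int_0^{(e-1)\delta}\frac{\beta(x)}{\delta+x}\,dx\ge\frac J{\delta+a}.$$

Thus $(\delta+a/2)^2\ge J$.

*Upper bound.* It suffices to treat accuracy at least $p$. Put $\delta=\sqrt J+a$ and $T=\min(1,U/\delta)$. Raising accuracies makes $U$ stochastically larger in a short season and stochastically smaller in a long one.

In a short season, $HF(t)\le F(t)\le\delta t$ for $t<1$. In a long season,

$$\mathbb ET\le\frac1\delta\int_0^\delta\beta\le\frac J\delta+a\le\delta .$$

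This proves (7).

*Asymptotics.* For $k=1$, use $M_1=M_2=\epsilon$. In general,

$$\Pr(X=j)=\binom kj(p\epsilon)^{k/2}r^{k/2-j}.$$

Stirling's formula and dominated convergence give $M_k=O\big(k^{-1/2}(4p\epsilon)^{k/2}\big)$ and

$$M_{2k}\sim\frac{(4p\epsilon)^k}{\sqrt{\pi k}}\Big(\frac12+\sum_{i\ge1}r^{-i}\Big)=\frac{(4p\epsilon)^k}{2(2p-1)\sqrt{\pi k}} .$$

So $M_k=o(\sqrt{M_{2k}})$, and (7) gives $\delta_k\sim\sqrt{M_{2k}/2}$. ∎

An algorithm that sees only the majority bit of $k$ votes of accuracy $p$ faces one expert with error $M_k$. Its best excess is asymptotic to $\sqrt{M_k/2}$, compared with $\sqrt{M_{2k}/2}$ above. In this sense, majority voting wastes half of the experts.

### 3.6 Experts with Limited Independence

We now assume only that every $\ell$ of the experts are independent, and let the adversary choose the rest of the joint law. The use of orthogonal polynomials and duality for such laws follows Benjamini, Gurel-Gurevich and Peled [16] and Peled, Yadin and Yehudayoff [17].

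**Theorem 3.6.1.** *Fix $1/2<p<1$ and $\ell\ge2$. Put $n=\lfloor\ell/2\rfloor$, and let $\gamma=1$ for even $\ell$ and $\gamma=\epsilon/p$ for odd $\ell$. Consider $k$ experts with an adversarial $\ell$-wise independent joint law, whose accuracies are either exactly $p$ or at least $p$. In both models, as $k\to\infty$, the optimal excess is asymptotic to $\sqrt{w_k/2}$, where*

$$w_k=\gamma\,n!\left(\frac{p\epsilon}{(2p-1)^2k}\right)^{n}.$$

*Proof.* Let $X$ count the wrong votes, and put $s=\sqrt{kp\epsilon}$ and $Z=(X-k\epsilon)/s$. With accuracy exactly $p$, the first $\ell$ moments of $X$ are those of $\mathrm{Bin}(k,\epsilon)$. The first $\ell$ moments of $Z$ thus do not depend on the joint law, and they converge to those of a standard normal variable $N$.

Let $h$ be the monic Hermite polynomial of degree $n$, for which $\mathbb Eh(N)^2=n!$. Write $g_j$ for the coefficient of degree $j$ in a polynomial $g$. Since $h$ is orthogonal to all polynomials of lower degree,

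$$\mathbb Eg(N)^2\ge n!\,g_n^2\qquad(\deg g\le n). \tag{8}$$

**Step 1: a tail bound.** For every fixed $x>\epsilon$ we claim that, uniformly over admissible laws,

$$\Pr(X\ge xk)\le(1+o(1))\,n!\left(\frac{p\epsilon}{(x-\epsilon)^2k}\right)^n\cdot\begin{cases}1,&\ell\text{ even},\\ \epsilon/x,&\ell\text{ odd}.\end{cases} \tag{9}$$

We may assume accuracy exactly $p$. Indeed, spoiling correct votes independently at suitable rates preserves $\ell$-wise independence and only increases $X$.

Consider $h(Z)^2$ for even $\ell$, and $\frac X{k\epsilon}h(Z)^2=\big(1+\frac{sZ}{k\epsilon}\big)h(Z)^2$ for odd $\ell$. Each is a nonnegative random variable and a polynomial of degree $\ell$ in $Z$, with mean tending to $n!$. On the event $X\ge xk$ we have $Z\ge(x-\epsilon)k/s\to\infty$, so $h(Z)^2=(1+o(1))Z^{2n}$. Markov's inequality gives (9).

**Step 2: the algorithm.** Fix $x\in(1/2,p)$, and test whether at least $xk$ votes say "long". Let $a_k$ be the bound in (9). The test passes with probability at most $a_k$ in a short season. Since $1-x>\epsilon$, it fails with probability at most some $b_k=O(k^{-n})$ in a long season.

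Put $\delta=\sqrt{a_k/2}+b_k$. For large $k$ we have $a_k/\delta<1$. If the test passes, draw $T$ uniformly from $[0,a_k/\delta]$. Otherwise set $T=1$.

In a short season, $F(t)\le\delta t$ for $t<1$. In a long season, $\mathbb ET\le a_k/(2\delta)+b_k\le\delta$. So the excess is at most $\delta$. Letting $k\to\infty$ and then $x\uparrow p$ proves the upper bound.

**Step 3: a hard law.** Fix $\kappa\in(0,1)$ and put $w=\kappa w_k$. Let $Q$ be the law of fully independent votes of accuracy $p$ in a long season. For large $k$, we construct an admissible short law $P$ of accuracy exactly $p$ with $P\ge wQ$.

Let $Y\sim\mathrm{Bin}(k,p)$, and put

$$W=\frac{Y-k\epsilon}{s},\qquad z=\frac{(2p-1)k}{s},\qquad z_0=\frac{k\epsilon}{s}.$$

The ratio $W/z$ is bounded and tends to 1 in probability, so $\mathbb EW^j\sim z^j$ for each fixed $j$. Also $wz^{2n}=\kappa\gamma\,n!$.

Set $w'=0$ for even $\ell$ and $w'=w\,\mathbb EW^\ell/z_0^\ell$ for odd $\ell$. For large $k$, $w'\ge0$. On polynomials of degree at most $\ell$, define

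$$\Lambda_k(f)=\mathbb Ef(Z)-w\,\mathbb Ef(W)-w'f(-z_0),$$

where $Z$ is computed from $X\sim\mathrm{Bin}(k,\epsilon)$. We evaluate the total subtracted on the monomial of degree $j$.

- If $j<2n$, it tends to 0, because $w,w'=O(k^{-n})$.
- If $j=2n$, it tends to $\kappa\,n!$. For odd $\ell$ this uses $\gamma(1+z/z_0)=1$.
- If $j=2n+1=\ell$, it is 0 by the choice of $w'$.

Hence $\Lambda_k$ converges to the functional $\Lambda(f)=\mathbb Ef(N)-\kappa\,n!\,f_{2n}$.

Suppose $f\ne0$ has degree at most $\ell$ and is nonnegative on $\mathbb R$. Then $f$ is a sum of squares of polynomials of degree at most $n$. By (8),

$$\Lambda(f)\ge(1-\kappa)\,\mathbb Ef(N)>0. \tag{10}$$

It follows that, for all large $k$, $\Lambda_k$ is nonnegative on every polynomial of degree at most $\ell$ that is nonnegative on the grid $\{(j-k\epsilon)/s:0\le j\le k\}$. Otherwise, normalize counterexamples to have coefficient vectors of length 1 and pass to a convergent subsequence. The grids become dense in every bounded interval, so the limit $f\ne0$ is nonnegative on $\mathbb R$. But $\Lambda(f)\le0$, contradicting (10).

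By Farkas' lemma, $\Lambda_k$ is integration against a nonnegative measure on the grid. Add back the two subtracted measures and undo the scaling. This gives a probability law on $\{0,\dots,k\}$ that has the first $\ell$ moments of $\mathrm{Bin}(k,\epsilon)$ and is pointwise at least $w\,\mathrm{Bin}(k,p)$.

To define $P$, draw $X$ from this law and let a uniformly random set of $X$ experts vote "long". Any given $i\le\ell$ experts all vote "long" with probability $\mathbb E\binom Xi/\binom ki=\epsilon^i$. By inclusion–exclusion, $P$ is $\ell$-wise independent with accuracy $p$. Under $Q$, too, the set of "long" votes is uniform given its size, so $P\ge wQ$.

**Step 4: the lower bound.** If an algorithm has excess at most $\delta>0$, then for $t<1$,

$$w\,Q(T\le t)\le P(T\le t)\le G(t).$$

By (L) and Lemma 3.2.3,

$$\delta\ge m(w/\delta)\ge\frac{w}{2(\delta+w)}.$$

So $\delta\ge\sqrt{w/2}-w/2$. Let $k\to\infty$ and then $\kappa\uparrow1$. ∎

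For example, pairwise independence gives an optimal excess asymptotic to $\frac1{2p-1}\sqrt{p\epsilon/(2k)}$. Independence of triples multiplies this by $\sqrt{\epsilon/p}$.

## 4 Acknowledgments and References

**Acknowledgments**

The one-expert model and the question of how to combine dependent predictors come from [1]. Lemmas 3.2.1 and 3.2.2 adapt standard ski rental arguments [2, 10, 11, 13].
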